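# The Efficiency Loss of the Genest–Rivest Estimator for Bivariate Archimedean Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much information is lost by the Genest–Rivest estimator of an Archimedean copula. The data are bivariate and i.i.d., the generator and the margins are unknown, and the true generator is smooth with a positive second derivative. We show that the estimator is efficient for all linear forms of the Kendall distribution if and only if the variables are independent. If the copula density is totally positive of order two, as in every frailty model, the efficiency is at least 3/7. This holds uniformly over copulas and over regular linear forms, including Kendall's tau, and extends to values of the generator. The constant cannot be raised above 1/2, even for frailty copulas. If total positivity is weakened to stochastic increasingness, the efficiency of Kendall's tau can be arbitrarily close to zero.

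**Keywords:** Archimedean Copula, Kendall Distribution, Frailty, Efficiency Bound, Total Positivity.

**JEL classification:** C13, C14.

## 1 Introduction

An Archimedean copula describes the dependence between two risks by one function of one variable, the generator. The standard nonparametric estimator of this function is due to Genest and Rivest (1993). It inverts the empirical Kendall distribution, depends only on ranks, and needs no bandwidth. Its asymptotic distribution was studied by Barbe et al. (1996). It is the starting point of later methods for higher dimensions (Genest et al., 2011) and for Archimax copulas (Dietrich and Trutschnig, 2026).

Gagliardini and Gouriéroux (2005) treat the Archimedean family as a model with a one-dimensional functional parameter and develop an efficiency theory for linear forms in such models. In their Section 5.2 they list the Genest–Rivest estimator among the inefficient methods, and propose it as the initial value of a Newton–Raphson algorithm. They do not evaluate the inefficiency. This leaves a practical question: how much can the Newton step, or any other refinement, gain? The question cannot be settled by inspecting the efficiency bound, which involves the inverse of an information operator that is not available in closed form.

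We answer it for bivariate i.i.d. data with unknown margins and a smooth generator with positive second derivative.

i) The estimator attains the bound for all linear forms at the independence copula, and at no other copula.

ii) If the copula density is totally positive of order two (TP2), the asymptotic variance never exceeds 7/3 times the bound. This covers every frailty distribution, with no condition on moments, tails or strength of dependence.

iii) For some frailty copulas and linear forms the ratio is at least $2-\varepsilon$. The worst ratio under TP2 therefore lies between 2 and 7/3.

iv) Under stochastic increasingness, the next weaker standard notion of positive dependence, the ratio is unbounded, even for Kendall's tau.

Result ii) is in the spirit of the Hodges and Lehmann (1956) bound for the Wilcoxon test, but it is uniform over the parameter of interest as well as over the distribution.

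Earlier efficiency comparisons with unknown margins mainly concern parametric copulas. Klaassen and Wellner (1997) treat the bivariate Gaussian case. Genest and Werker (2002) show that pseudo-likelihood is inefficient in general, and Chen et al. (2006) reach the bound by sieves. Hoff et al. (2014) and Segers et al. (2014) study structured Gaussian copulas, where the efficiency of pseudo-likelihood can fall to about 20%. Genest and Segers (2010) use a positive dependence condition to compare empirical copulas computed with known and with estimated margins, without reference to an efficiency bound. We know of no earlier evaluation of the efficiency of the Genest–Rivest estimator.

Section 2 describes the model and the estimator. Section 3 defines the efficiency bound and encloses the set of scores between two tractable spaces. Section 4 establishes i) and ii), and Section 5 establishes iii) and iv). Section 6 concludes. The proofs are in the Appendices.

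## 2 The model and the estimator

### 2.1 The Archimedean model

**Assumption A.1:** *The observations $(X_i,Y_i)$, $i=1,\dots,T$, are i.i.d., with continuous and strictly increasing marginal c.d.f.'s $F_X,F_Y$ and copula $C(u,v)=\phi[\phi^{-1}(u)+\phi^{-1}(v)]$.*

**Assumption A.2:** *The function $\phi$ decreases continuously from $\phi(0)=1$ to $\phi(\infty)=0$. It is $C^\infty$ on $(0,\infty)$, with $\phi''>0$.*

These assumptions concern the true distribution and are maintained throughout. The statistical model consists of all distributions with continuous margins and an Archimedean copula.

Let us put
$$S_1=\phi^{-1}[F_X(X)],\quad S_2=\phi^{-1}[F_Y(Y)],\quad R=S_1+S_2,$$
$$m=-\phi',\qquad w=\phi'',\qquad \rho=-w'/w .$$
The vector $S=(S_1,S_2)$ has survivor function $\phi(s_1+s_2)$, density $w(s_1+s_2)$ and marginal density $m$. Hence $R$ has density $rw(r)$, and $S_1/R$ is uniform and independent of $R$ (Genest and Rivest, 1993; McNeil and Nešlehová, 2009).

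The copula is stochastically increasing if and only if $\log m$ is convex. Its density is TP2 if and only if the following stronger condition holds (Müller and Scarsini, 2005). We impose it only where stated.

**Assumption A.3:** *The function $\log\phi''$ is convex.*

In a frailty model $\phi(s)=E[\exp(-sZ)]$ for a positive latent factor $Z$. Then $\phi''(s)=E[Z^2\exp(-sZ)]$ is log-convex, and Assumptions A.2 and A.3 hold whatever the distribution of $Z$. Examples are the Gumbel and Joe copulas and the positively dependent Clayton, Frank and Ali–Mikhail–Haq copulas.

### 2.2 The Genest–Rivest estimator

The Kendall distribution $K$ is the c.d.f. of $W=C[F_X(X),F_Y(Y)]=\phi(R)$. Fix $v_0\in(0,1)$ and normalize $\phi^{-1}(v_0)=1$. Then
$$\log\phi^{-1}(v)=\int_{v_0}^{v}\frac{du}{u-K(u)}. \tag{1}$$
The Genest–Rivest estimator replaces $K$ by the empirical c.d.f. $\hat K_T$ of
$$\hat W_i=\frac1{T-1}\sum_{l\ne i}1\{X_l<X_i,\ Y_l<Y_i\}.$$

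We consider the linear forms $G=\int g\,dK$ and their estimators $\hat G_T=\int g\,d\hat K_T$. The function $g$ belongs to the class $\mathcal G$ of Lipschitz functions on $[0,1]$ whose derivative is continuous outside a finite set. The choice $g(v)=4v-1$ gives Kendall's tau and its usual sample version. We denote by $\mathcal G_0$ the subclass for which $g'\in C_c^\infty(0,1)$.

A *submodel* is a family $\mathbb P_\varepsilon$ in the model that passes through the true distribution at $\varepsilon=0$ and is differentiable there in quadratic mean. Its score $t$ is regarded as a function of $S$. Inequalities between vectors are componentwise.

**Lemma 1:** *Let $g\in\mathcal G$ and define*
$$\psi_g(s)=g[\phi(s_1+s_2)]-G+E\big[g'(W)\,(1\{S<s\}-W)\big]. \tag{2}$$

*i) $\sqrt T(\hat G_T-G)$ equals the normalized sum of $\psi_g$ over the sample, up to $o_p(1)$.*

*ii) Along any submodel with score $t$, we have $dG/d\varepsilon=E[\psi_g t]$.*

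*iii) If $g\in\mathcal G_0$, then*
$$\psi_g=b(R)-P(S_1)-P(S_2),\qquad P''=(g'\circ\phi)\,w,\qquad b'=P'-\frac mw P'', \tag{3}$$
*where $P$ vanishes near $0$. Every such $P$ with $P''\in C_c^\infty(0,\infty)$ arises from some $g\in\mathcal G_0$.*

**Proof.** See Appendix 1. ∎

Part i) is a version for linear forms of the expansion in Barbe et al. (1996). The asymptotic variance of $\hat G_T$ is $V(g)=E[\psi_g^2]$.

## 3 The efficiency bound

As in Stein (1956) and Gagliardini and Gouriéroux (2005, Section 5.1), the efficiency bound is the supremum of the Cramér–Rao bounds of the submodels. By Lemma 1 ii) it equals
$$B(g)=\sup_t\frac{(E[\psi_gt])^2}{E[t^2]},$$
where $t$ ranges over all nonzero scores. No regular estimator of $G$ has an asymptotic variance below $B(g)$. When $V(g)>0$, the efficiency of the Genest–Rivest estimator is $e(g)=B(g)/V(g)\le1$.

Lower bounds on $B$ require a supply of scores. Upper bounds require a restriction satisfied by all scores. For the first purpose, let
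$$N_k=\sum_{j=1}^2\big[k'(S_j)-\rho(R)k(S_j)\big],$$
and let $\mathcal T_0$ be the $L^2$-closure of the linear space of variables $c(R)+N_k$. Here $c$ is bounded and continuous with $E[c(R)]=0$, and $k\in C_c^\infty(0,\infty)$.

For the second purpose, associate with $t\in L^2$ the continuous functions
$$\dot H(s)=E[t\,1\{S>s\}],\qquad D(s)=\dot H(s)/m(s_1+s_2).$$
Let $\mathcal T_1$ be the closed subspace of those $t$ for which, in the sense of distributions on $(0,\infty)^2$,
$$\partial_1\partial_2(\partial_1-\partial_2)D=0. \tag{4}$$
It contains every square integrable function of $R$. Denote by $\Pi_0$ and $\Pi_1$ the orthogonal projectors on $\mathcal T_0$ and $\mathcal T_1$.

**Lemma 2:** *i) Under Assumption A.3, each $c(R)+N_k$ is a score, and $E[\psi_gN_k]=0$. Hence $B(g)\ge\|\Pi_0\psi_g\|^2$.*

*ii) Every score belongs to $\mathcal T_1$. Hence $B(g)\le\|\Pi_1\psi_g\|^2$.*

**Proof.** See Appendix 1. ∎

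Restriction (4) is the linearization of the classical Thomsen condition for additive representations (Aczél, 1965). It is a margin-free counterpart of the associativity property tested by Bücher et al. (2012).

## 4 Efficiency of the Genest–Rivest estimator

### 4.1 Full efficiency

**Proposition 3:** *We have $B(g)=V(g)$ for all $g\in\mathcal G$ if and only if $C(u,v)=uv$.*

**Proof.** See Appendix 1. ∎

The inefficiency asserted by Gagliardini and Gouriéroux thus occurs, for some linear form, at every dependent copula satisfying Assumption A.2. It disappears at independence.

### 4.2 A uniform bound

**Proposition 4:** *Under Assumption A.3, for every $g\in\mathcal G$:*
$$\tfrac37\,V(g)\le B(g)\le V(g).$$

**Proof.** See Appendix 2. ∎

The proof splits $\psi_g$ into its conditional mean given $R$ and a remainder. The conditional mean lies in $\mathcal T_0$, so only the remainder can be wasted. We construct two scores from $g$ and bound their Fisher information by an identity of Bochner type, in which log-convexity fixes the sign of the curvature term. We bound the remainder by writing the law of $S$ as a mixture of uniform laws on triangles. All these bounds are linear in five integrals, and their comparison reduces to completing a square.

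The result carries over to the generator, and to the functional parameter $a$ used by Gagliardini and Gouriéroux (2005, Lemma 1). The latter is the derivative of
$$F^*(v)=-\phi'[\phi^{-1}(v)]=\frac{K(v)-v}{\phi^{-1}(v)} .$$
We fix its free scale by $\phi^{-1}(v_0)=1$.

**Corollary 5:** *Under Assumption A.3, the estimator obtained by substituting $\hat K_T$ for $K$ has an asymptotic variance at most 7/3 times the efficiency bound for:*

*i) Kendall's tau;*

*ii) the value $\phi^{-1}(v)$, for $v\in(0,1)$;*

*iii) the linear form $\int a\gamma=-\int F^*\gamma'$, for $\gamma\in C_c^\infty(0,1)$;*

*iv) any continuously differentiable function of finitely many of these parameters.*

**Proof.** The function $K$ is locally Lipschitz on $(0,1)$, and $\max_i|\hat W_i-W_i|=O_p(T^{-1/2})$. Hence $\hat K_T-K=O_p(T^{-1/2})$ uniformly on compact subsets of $(0,1)$. In the same way $K_\varepsilon-K=O(\varepsilon)$ along a submodel.

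Since $K(u)>u$ on $(0,1)$, we can expand (1). A perturbation $\delta K$ changes each parameter in ii) and iii) by $-\int g'\,\delta K=\int g\,d(\delta K)$, for some $g\in\mathcal G$, up to a term quadratic in the supremum of $|\delta K|$ on a compact set. For instance, for $\log\phi^{-1}(v)$ with $v>v_0$ we get $g'(u)=-1_{[v_0,v]}(u)/[K(u)-u]^2$. The asymptotic variance and the bound are then $V(g)$ and $B(g)$, and Proposition 4 applies. Part iv) follows because $\mathcal G$ is a linear space. ∎

Under TP2, no regular estimator of these parameters can therefore shorten the asymptotic confidence intervals by more than $1-\sqrt{3/7}$, or about 35%.

## 5 Sharpness

### 5.1 The constant

**Proposition 6:** *For every $\varepsilon>0$ there are a frailty copula, with a factor $Z$ taking two values, and a function $g\in\mathcal G_0$ such that $e(g)\le\frac12+\varepsilon$.*

**Proof.** See Appendix 3. ∎

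The example is a population with a very large group of high frailty and a small group of low frailty. The linear form is concentrated at the level of $W$ that separates the two groups.

### 5.2 The role of total positivity

**Proposition 7:** *For every $\varepsilon>0$ there is a stochastically increasing Archimedean copula, satisfying Assumption A.2, at which the efficiency of the sample Kendall's tau is less than $\varepsilon$.*

**Proof.** See Appendix 3. ∎

The copulas in this proof are obtained by adding small, rapid oscillations to the function $\phi''$ of a frailty copula. The oscillations hardly affect the variance of Kendall's tau, but they carry much information about the margins. The TP2 condition excludes them.

## 6 Concluding remarks

For bivariate Archimedean copulas with a smooth TP2 density, an explicit rank estimator retains at least three sevenths of the information on every linear form in $\mathcal G$. Its variance consequently gives the efficiency bound within a factor 7/3, without inversion of an information operator. No such guarantee exists under stochastic increasingness alone.

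We have not determined the exact worst-case efficiency under TP2, which lies in $[3/7,1/2]$. Our benchmark is the bound of the full Archimedean model with unknown margins, and we do not construct an estimator that attains it. Known margins, parametric subfamilies, serial dependence and higher dimensions lead to different bounds and are not covered.

## Appendix 1
### Influence function, scores and full efficiency

#### A.1.1 Proof of Lemma 1

i) Uniform $\sqrt T$-consistency of the bivariate empirical c.d.f. gives $\max_i|\hat W_i-W_i|=O_p(T^{-1/2})$. The derivative $g'$ is bounded and is almost surely continuous at $W$. By dominated convergence,
$$\hat G_T=\frac1T\sum_i g(W_i)+\frac1T\sum_i g'(W_i)(\hat W_i-W_i)+o_p(T^{-1/2}).$$
The second sum is a centered U-statistic with bounded kernel. Its Hoeffding projection gives the last term of (2).

ii) Differentiability in quadratic mean implies $(\mathbb P_\varepsilon-\mathbb P_0)/\varepsilon\to t\,\mathbb P_0$ in total variation. Thus $H_\varepsilon(s)=\mathbb P_\varepsilon[S>s]$ satisfies $H_\varepsilon=H_0+\varepsilon\dot H+o(\varepsilon)$ uniformly. The derivative of $G_\varepsilon=E_\varepsilon\, g[H_\varepsilon(S)]$ is therefore $E[t\,g(W)]+E[g'(W)\dot H(S)]$. By Fubini's theorem and $E[t]=0$, this is $E[\psi_gt]$.

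iii) Since $S_1$ is uniform on $(0,r)$ given $R=r$,
$$r\,\mathbb P[S<s\mid R=r]=(s_1+s_2-r)_+-(s_1-r)_+-(s_2-r)_+ .$$
Hence $E[g'(W)1\{S<s\}]=P(s_1+s_2)-P(s_1)-P(s_2)$. This gives (3), with $b=g\circ\phi+P+\text{const}$. The last claim follows from $w>0$. Q.E.D.

Any $g\in\mathcal G$ can be approximated by $g_n\in\mathcal G_0$ such that $g_n(0)=g(0)$ and $g_n'\to g'$ boundedly and almost everywhere. By (2), $\psi_{g_n}\to\psi_g$ uniformly. Lower bounds on $\|\Pi_0\psi_g\|/\|\psi_g\|$ thus need to be proved on $\mathcal G_0$ only.

#### A.1.2 Proof of Lemma 2

i) The density $w(R)[1+\varepsilon c(R)]$ has a survivor function that depends only on $s_1+s_2$, so it belongs to the model. An increasing transformation of each coordinate preserves the copula. The model therefore contains, for small $\varepsilon$, the densities
$$w(R_\varepsilon)[1+\varepsilon c(R_\varepsilon)]\prod_j[1+\varepsilon k'(s_j)],\qquad R_\varepsilon=\sum_j[s_j+\varepsilon k(s_j)].$$
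Under Assumption A.3, $\rho$ is non-increasing. It is positive because $w$ is integrable at infinity, so it is bounded outside any neighbourhood of $0$. The likelihood ratio is then $1+\varepsilon t_\varepsilon$, where $t_\varepsilon$ is uniformly bounded and tends to $c(R)+N_k$. This implies differentiability in quadratic mean. When $c=0$ the copula does not move, so $E[\psi_gN_k]=0$ by Lemma 1 ii).

ii) Along a submodel, $H_\varepsilon(s)=\phi_\varepsilon[\lambda_\varepsilon(s_1)+\mu_\varepsilon(s_2)]$ for some functions $\lambda_\varepsilon,\mu_\varepsilon$. The continuous function $\Lambda_\varepsilon=\phi^{-1}\circ H_\varepsilon$ satisfies, locally uniformly,
$$\Lambda_\varepsilon(s)=s_1+s_2-\varepsilon D(s)+o(\varepsilon).$$
Fix $x,y,h,k>0$. By the intermediate value theorem there is a point $y_h$ near $y+h$ with $\Lambda_\varepsilon(x,y_h)=\Lambda_\varepsilon(x+h,y)$. It satisfies
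$$y_h=y+h+\varepsilon[D(x,y+h)-D(x+h,y)]+o(\varepsilon).$$
Define $y_k$ likewise. Since $\phi_\varepsilon$ is injective where it is positive, we get
$$\lambda_\varepsilon(x+h)+\mu_\varepsilon(y_k)=\lambda_\varepsilon(x+k)+\mu_\varepsilon(y_h),$$
that is, $\Lambda_\varepsilon(x+h,y_k)=\Lambda_\varepsilon(x+k,y_h)$. The terms of order $\varepsilon$ show that
$$D(x,y+k)-D(x+k,y)-D(x+h,y+k)$$
is symmetric in $(h,k)$. This property is preserved by mollification of $D$. Applying $\partial_h\partial_k$ gives $\partial_1\partial_2D(x+h,y+k)=\partial_1\partial_2D(x+k,y+h)$. So $\partial_1\partial_2D$ depends only on $s_1+s_2$, which is (4). Q.E.D.

#### A.1.3 Proof of Proposition 3

At independence we may take $\rho=1$. The functions $k'-k$, $k\in C_c^\infty(0,\infty)$, are dense among the centered elements of $L^2(e^{-s}ds)$. Indeed, if $\int f\,(ke^{-s})'ds=0$ for all $k$, then $f$ is constant. By (3), $\psi_g\in\mathcal T_0$, and hence $B(g)=V(g)$.

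Conversely, suppose that $B=V$. Lemma 2 ii) and (3) imply $P(S_1)+P(S_2)\in\mathcal T_1$ for all $P\in C_c^\infty(0,\infty)$. For this variable,
$$D(s)=\int_0^\infty[P(s_1+u)+P(s_2+u)]\,\mu(u,s_1+s_2)\,du,\qquad \mu(u,r)=\frac{m(r+u)}{m(r)} .$$
Fix $s_1<s_2$, put $r=s_1+s_2$, and take $P$ supported in $(s_1,s_2)$. Equation (4) at this point reads
$$\int_0^\infty\big[P''(s_1+u)\,\partial_r\mu+P'(s_1+u)\,\partial_r^2\mu\big]du=0 .$$
Since $P$ and $s_1$ are arbitrary, $\partial_u\partial_r(\partial_u-\partial_r)\mu=0$ for $0<u<r$. With $f=w/m^2$, the left-hand side equals
$$w(r+u)\,[f'(r)-\rho(r+u)f(r)].$$
Thus $\rho$ is constant on every interval $(r,2r)$, and so on $(0,\infty)$. Then $\phi$ is exponential and $C(u,v)=uv$. Q.E.D.

## Appendix 2
### Proof of Proposition 4

Assumption A.3 holds throughout this Appendix. Fix $g\in\mathcal G_0$ and write $\psi=\psi_g$, which is bounded. Put
$$\beta(R)=E[\psi\mid R],\qquad Q=\|\psi-\beta\|^2,\qquad \Gamma=\|\Pi_0(\psi-\beta)\|^2 .$$
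The space $\mathcal T_0$ contains the centered functions of $R$. Hence $V=\|\beta\|^2+Q$ and $B\ge\|\beta\|^2+\Gamma$. It suffices to prove that
$$4\|\beta\|^2+7\Gamma-3Q\ge0. \tag{a.1}$$

#### A.2.1 Preliminaries

The function $w$ is convex and decreasing, and $\int rw\,dr=1$. In particular $r^2w(r)\to0$ at infinity. Since $\rho$ is non-increasing, $m(r)=\int_r^\infty(-w')/\rho\ge w(r)/\rho(r)$. Log-convexity also gives $\rho^2w\le w''$. Therefore
$$w^2\le -w'm,\qquad E[R^2\rho(R)^2]\le\int_0^\infty r^3w''\,dr=6. \tag{a.2}$$

Let $\theta=r\,d/dr$. With $P$ as in (3), define
$$h(r)=\frac1{2r^3}\int_0^r(r-s)^2P(s)\,ds,\qquad \xi=\theta(\theta-1)h,\qquad p=(\theta+1)\xi=(r\xi)'.$$
Then $P=(\theta+1)(\theta+2)(\theta+3)h$. These functions vanish near $0$. For large $r$ the function $P$ is affine, so $\xi$ is a polynomial in $1/r$ without constant term. These facts remove the boundary terms from the integrations by parts on $(0,\infty)$ below.

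We use the five integrals
$$J_1=\int mp^2,\quad J_2=\int m\xi^2,\quad J_3=\int rw\xi^2,\quad J_4=\int rw\xi p,\quad J_5=\int rwp^2 .$$
Integration by parts gives
$$\int m\xi p=\frac{J_2+J_3}2,\qquad \int m\xi\,\theta p=J_4-J_1,\qquad \int mp\,\theta p=\frac{J_5-J_1}2, \tag{a.3}$$
and $2J_4=\int(-w')r^2\xi^2\ge0$.

The next lemma is the standard Bochner identity for a weighted space (see Bakry et al., 2014), applied here to a log-convex density.

**Lemma A.1:** *Let $v$ be a smooth vector field on $[0,\infty)^2$. Suppose that $v$ and its Jacobian $\nabla v$ are bounded, that $v=0$ near the origin, and that $v_j=0$ on $\{s_j=0\}$. Then $t=\operatorname{div}(wv)/w$ satisfies*
$$E[t^2]\le E\operatorname{tr}[(\nabla v)^2].$$

**Proof.** We have $t=\operatorname{div}v-\rho(R)(v_1+v_2)$, which is bounded. Direct differentiation gives
$$\operatorname{div}\big(w[tv-(\nabla v)v]\big)=w\big\{t^2-\operatorname{tr}[(\nabla v)^2]-\rho'(R)(v_1+v_2)^2\big\}.$$
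The flux through the axes is zero. The flux through $\{R=r\}$ is $O(rw(r))$, which tends to zero. The claim follows since $\rho'\le0$. Q.E.D.

For a smooth bounded function $\eta$ that vanishes near $0$ and has $\theta\eta$ bounded, put
$$d_\eta=-\frac{\operatorname{div}[w\,\eta(R)s]}{w}=-\frac{(r^2w\eta)'}{rw}\Big|_{r=R}.$$
This variable is square integrable by (a.2).

**Lemma A.2:** $E[\psi d_\eta]=\int m\,(\theta\eta)\,(\theta p+4p+2\xi)\,dr$.

**Proof.** Let $M(r)=\int_0^rs^2P''(s)ds=r^2P'-2rP+2\int_0^rP$. From (3), $\beta=b-(2/r)\int_0^rP$. Therefore $r^2\beta'=M-(m/w)M'$, that is, $r^2w\beta'=-(mM)'$. Hence
$$E[\psi d_\eta]=\int r^2w\eta\beta'=\int\eta'mM .$$
Moreover $(\theta+1)(M/r)=r^2P''=(\theta+1)(\theta+2)(\theta+3)\xi$. Both $M$ and $\xi$ vanish near $0$, so $M/r=(\theta+2)(\theta+3)\xi=\theta p+4p+2\xi$. Q.E.D.

By (a.3) we obtain
$$J:=\int m\xi(\theta p+4p+2\xi)=-J_1+4J_2+2J_3+J_4,$$
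$$\int mp(\theta p+4p+2\xi)=\tfrac72J_1+J_2+J_3+\tfrac12J_5 .$$

#### A.2.2 Two scores

**i) The first score.** Take $t_1=d_\xi$, which corresponds to the field $v=\xi(R)s$. For this field $\operatorname{tr}[(\nabla v)^2]=\xi(R)^2+p(R)^2$. Lemma A.1 gives $E[t_1^2]\le J_3+J_5$. Since $\theta\xi=p-\xi$, Lemma A.2 gives
$$E[\psi t_1]=\tfrac92J_1-3J_2-J_3-J_4+\tfrac12J_5 .$$
As $t_1$ is a function of $R$,
$$\|\beta\|^2\ge2E[\psi t_1]-E[t_1^2]\ge9J_1-6J_2-3J_3-2J_4. \tag{a.4}$$

**ii) The second score.** Define
$$\eta(r)=2\int_0^r\xi(s)\,\frac{ds}s,\qquad k=(r^2\eta/2)'=r(\eta+\xi),\qquad t_2=N_k+d_\eta .$$
The function $k$ vanishes near $0$, and $k'=\eta+2\xi+p$ is bounded. Multiply $k$ by a smooth cutoff at scale $n$ and let $n\to\infty$. By (a.2) and dominated convergence, $N_k\in\mathcal T_0$ and $E[\psi N_k]=0$. Further,
$$E[N_k\mid R=r]=\frac2r\Big[k(r)-\rho(r)\int_0^rk\Big]=2\eta+\theta\eta-\rho r\eta=-d_\eta .$$
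Thus $t_2\in\mathcal T_0$ and $E[t_2\mid R]=0$. By Lemma A.2, $E[(\psi-\beta)t_2]=E[\psi d_\eta]=2J$.

We have $t_2=-\operatorname{div}(wv)/w$ with $v_j=\eta(R)s_j-k(s_j)$. This field satisfies the conditions of Lemma A.1, because $\eta(r)=\eta(\infty)+O(1/r)$ and $k(r)=\eta(\infty)r+O(1)$. Its Jacobian has entries $[\eta(R)-k'(s_i)]\delta_{ij}+\eta'(R)s_i$. The integral of $\operatorname{tr}[(\nabla v)^2]$ over $s_1\in(0,r)$, with $s_2=r-s_1$, is
$$2\int_0^r[\eta(r)-k'(s)]^2ds+4\eta'(r)\int_0^rs[\eta(r)-k'(s)]\,ds+r^3\eta'(r)^2. \tag{a.5}$$
The definition of $k$ gives
$$\int_0^r[\eta(r)-k'(s)]ds=-r\xi(r),\qquad \int_0^rs[\eta(r)-k'(s)]ds=-r^2\xi(r).$$
The last two terms of (a.5) therefore add up to $-8r\xi^2+4r\xi^2=-4r\xi^2$. The first integral in (a.5) has derivative
$$(p+2\xi)^2-4\xi^2=p^2+2\xi^2+2(r\xi^2)' .$$
Hence (a.5) equals $2\int_0^r(p^2+2\xi^2)$. Integrating against $w(r)dr$, we get $E[t_2^2]\le2J_1+4J_2$.

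Using $\frac34t_2$ as a trial element of $\mathcal T_0$,
$$\Gamma\ge3J-\tfrac9{16}(2J_1+4J_2)=-\tfrac{33}8J_1+\tfrac{39}4J_2+6J_3+3J_4. \tag{a.6}$$

#### A.2.3 The remainder

**Lemma A.3:** $Q\le\frac94(J_1+6J_2+6J_3)$.

**Proof.** Fix $q>0$. Let $h_q$ be $h$ minus its tangent at $q$, and put $P_q=(\theta+1)(\theta+2)(\theta+3)h_q$. Then $P-P_q$ is affine and $\xi=\theta(\theta-1)h_q$.

Let $s_3=q-s_1-s_2$. On the triangle $\{R<q\}$, the function $P_q(s_1)+P_q(s_2)-\frac12P_q(s_3)$ differs from $-\psi$ by a function of $R$. On each segment $\{R=r\}$, the best constant approximation of $\psi$ is $\beta(r)$. Hence
$$\iint_{R<q}(\psi-\beta)^2ds\le\iint_{R<q}\big[P_q(s_1)+P_q(s_2)-\tfrac12P_q(s_3)\big]^2ds=\tfrac94\int_0^q(q-s)P_q(s)^2ds. \tag{a.7}$$
The equality holds because Lebesgue measure on the triangle is exchangeable in $(s_1,s_2,s_3)$, and the cross products have total coefficient $2-1-1=0$.

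For $f$ smooth on $[0,q]$, any constant $c$ and $j\in\{0,1\}$, expanding the squares gives
$$\int_0^q[(\theta+c)f]^2s^jds=\int_0^q[(\theta+j+1-c)f]^2s^jds+(2c-j-1)\,q^{j+1}f(q)^2 .$$
We use this identity to replace two of the three factors in $P_q$, one after the other. In each step $f$ is a monic quadratic in $\theta$ applied to $h_q$. Since $h_q(q)=h_q'(q)=0$, we always have $f(q)=\xi(q)$.

With $j=0$ and $c=1,2$, and using $2p\xi=\xi^2+(s\xi^2)'$,
$$\int_0^qP_q^2=\int_0^q(p+2\xi)^2+4q\,\xi(q)^2=\int_0^q(p^2+6\xi^2)+6q\,\xi(q)^2 .$$
With $j=1$ and $c=2,3$,
$$\int_0^qsP_q^2=\int_0^qsp^2+6q^2\xi(q)^2 .$$
Consequently
$$\int_0^q(q-s)P_q^2=\int_0^q(q-s)(p^2+6\xi^2)+6\int_0^qs\xi^2 .$$
Insert this in (a.7) and integrate against the positive measure $-w'(q)dq$. The lemma follows from $\int_s^\infty(-w')dq=w(s)$ and $\int_s^\infty(q-s)(-w')dq=m(s)$. Q.E.D.

#### A.2.4 Conclusion

By (a.4), (a.6) and Lemma A.3,
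$$4\|\beta\|^2+7\Gamma-3Q\ge\tfrac38\Big(J_1+10J_2-28J_3+\tfrac{104}3J_4\Big). \tag{a.8}$$
Put $\zeta=rw\xi/m$. By (a.2), $\int m\zeta^2\le\int(-w')r^2\xi^2=2J_4$. Also $\int mp\zeta=J_4$ and $\int m\xi\zeta=J_3$. Together with (a.3), this gives
$$0\le\int m\Big(p-\tfrac72\xi+\tfrac72\zeta\Big)^2\le J_1+\tfrac{35}4J_2-28J_3+\tfrac{63}2J_4 .$$
Since $J_2\ge0$ and $J_4\ge0$, the right-hand side of (a.8) is nonnegative. This proves (a.1). The approximation at the end of Section A.1.1 extends the result to $\mathcal G$. Q.E.D.

## Appendix 3
### Sharpness

#### A.3.1 Proof of Proposition 6

For $0<\delta<n$, let $m$ and $w$ be proportional to
$$m_n(r)=e^{-\delta(r-1)}+e^{-n(r-1)},\qquad w_n(r)=\delta e^{-\delta(r-1)}+ne^{-n(r-1)}.$$
This is a frailty model with $Z\in\{\delta,n\}$. If $\chi\perp\mathcal T_1$ and $\tilde\psi=\psi_g+\text{const}$, then Lemma 2 ii) gives
$$e(g)\le1-\frac{\langle\tilde\psi,\chi\rangle^2}{\|\tilde\psi\|^2\|\chi\|^2}. \tag{a.9}$$
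The ratio is unchanged if we use the unnormalized measure $w_n(s_1+s_2)ds$, and we do so. We call its two components slow and fast. We let $n\to\infty$ first, and then $\delta\to0$.

**i) The linear form.** Let $\pi$ be a smooth probability density supported in $(-L,L)$, and let $r_n=1+n^{-1/2}$. Define $P$ and $b$, both zero near $0$, by the last equation of (3) and
$$P''(r)=n^2\pi'(n(r-1))+(3-\delta\Delta)\,n\pi(n(r-1))+\delta\Delta\,n\pi(n(r-r_n)).$$
The constant $\Delta$ is chosen below. Put $\tilde\psi=b(R)-P(S_1)-P(S_2)$.

For $r>r_n+L/n$, the function $P$ equals an affine function $\ell_n$, and $b=\ell_n-\kappa_n$ with $\kappa_n=\int(m_n/w_n)P''$. If $\Delta$ stays bounded, $\ell_n(r)\to\ell(r)=3r-2$.

Uniformly in $|x|\le L$, we have $m_n/w_n\sim(1+e^x)/n$ at $r=1+x/n$, and $m_n/w_n\to1/\delta$ at $r=r_n+x/n$. Thus $\kappa_n+\ell_n(0)$ is an affine function of $\Delta$ with bounded intercept and slope tending to $1$. We take for $\Delta$ its zero, which is bounded in $n$. Then
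$$\tilde\psi=\sum_j(\ell_n-P)(S_j)\qquad\text{for }R>r_n+L/n .$$
It follows that $\tilde\psi$ is uniformly bounded, vanishes for $R<1-L/n$, and converges almost everywhere to
$$\psi_\infty=1\{R>1\}\sum_j\ell(S_j)1\{S_j<1\}.$$
The contribution of the slow component to $\|\tilde\psi\|^2$ therefore has iterated limit $2\int_0^1\ell^2=2$.

In the coordinates $x=n(R-1)$ and $u=S_1/R$, the fast component is $(1+x/n)e^{-x}dx\,du$. For fixed $(x,u)$ we have $P(S_1)=P(S_2)=0$ for large $n$, and
$$b(1+x/n)\to\int_{-\infty}^x\big[\pi(y)-\pi'(y)(1+e^y)\big]dy=\int_{-\infty}^x\lambda-\lambda(x),\qquad\lambda(x)=\pi(x)(1+e^x).$$
By dominated convergence and an integration by parts, the contribution of the fast component tends to
$$\int\Big(\int_{-\infty}^x\lambda-\lambda(x)\Big)^2e^{-x}dx=\int\lambda^2e^{-x}dx=\int\pi^2/\pi_0,$$
where $\pi_0$ is the logistic density. Taking for $\pi$ a smooth truncation of $\pi_0$, we bring this arbitrarily close to $1$. The iterated limit of $\|\tilde\psi\|^2$ is then arbitrarily close to $3$.

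**ii) The orthogonal direction.** Suppose that $\Psi\in C_c^\infty((0,\infty)^2)$ integrates to zero along every horizontal and every vertical line. Then $\Psi=\partial_1\partial_2\Phi$ for a test function $\Phi$, and (4) gives $\iint\Psi\,(\partial_1-\partial_2)D=0$. By Fubini's theorem, this says that $\mathcal T_1$ is orthogonal to
$$\chi_\Psi(s)=\int_0^{s_2}\frac{\Psi(s_1,y)}{m_n(s_1+y)}dy-\int_0^{s_1}\frac{\Psi(x,s_2)}{m_n(x+s_2)}dx .$$

Take $\Psi=\alpha(s_1)[\gamma_1(s_2)-\gamma_0(s_2)]$, where $\alpha\in C_c^\infty(0,1)$ and $\int\alpha=0$. Here $\gamma_1$ is a smooth density supported in $(2,3)$. The smooth density $\gamma_0$ is supported so close to $0$ that $s_1+s_2\le r_*<1$ on the support of $\alpha\otimes\gamma_0$.

The part of $\chi_\Psi$ due to $\gamma_0$ is bounded by a constant times $1/m_n(\min(R,r_*))$. We have $\int_0^{r_*}rw_n/m_n^2\le1/m_n(r_*)$, and the mass of $\{R>r_*\}$ is at most $(1+1/\delta)m_n(r_*)$. Since $m_n(r_*)\to\infty$, this part tends to zero in norm.

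The part due to $\gamma_1$ is bounded and supported in $\{R>2\}$, where the fast component vanishes in the limit. After $n\to\infty$, it differs from $\alpha(s_1)1\{s_2>3\}$ by $O(1)$ on a bounded rectangle of mass $O(\delta)$. It differs by $O(\delta)$ on two strips of mass $O(1)$, and by zero elsewhere.

Set $\chi(s_1,s_2)=\chi_\Psi(s_1,s_2)+\chi_\Psi(s_2,s_1)$. This is orthogonal to $\mathcal T_1$, which is invariant under exchange of the coordinates. In the iterated limit,
$$\|\chi\|^2\to2\int_0^1\alpha^2,\qquad\langle\tilde\psi,\chi\rangle\to2\int_0^1\alpha\ell .$$
Let $\alpha$ approach $\ell-\int_0^1\ell=3s-\frac32$ in $L^2(0,1)$. Then $\langle\tilde\psi,\chi\rangle^2/\|\chi\|^2$ approaches $3/2$, and the right-hand side of (a.9) approaches $1-\frac{3/2}{3}=\frac12$. Q.E.D.

#### A.3.2 Proof of Proposition 7

Take $g(v)=v$, which has the same efficiency as Kendall's tau. By (2),
$$\psi=2\phi(R)-\phi(S_1)-\phi(S_2)+\text{const}.$$
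As before, write $\beta=E[\psi\mid R]$.

**i) The initial copula.** Let $\log Z$ be uniform on $[0,L]$. For $u\in(0,1)$,
$$L[\phi(uR)-\phi(R)]=\int_R^{Re^L}(e^{-ux}-e^{-x})\frac{dx}x .$$
By Frullani's formula this lies in $[0,-\log u]$, and it tends to $-\log u$ when $R\to0$ and $Re^L\to\infty$. Both conditions hold in probability as $L\to\infty$, because $ZR$ has a fixed gamma distribution.

Put $U=S_1/R$, which is uniform and independent of $R$. Then $L\psi$ is asymptotically equal in $L^2$ to the centered version of $\log[U(1-U)]$. Hence $\|\beta\|^2/\|\psi\|^2\to0$. We can thus fix $L$, and then $r_0$, such that
$$\|\beta\|^2+E[(\psi-\beta)^21\{R\ge r_0\}]<\varepsilon\|\psi\|^2. \tag{a.10}$$

**ii) The perturbation.** Since $Z$ is bounded and not constant, the function $\rho-w/m$ is smooth and positive on $[0,\infty)$. Choose a smooth $\kappa\le\frac12(\rho-w/m)$ that is positive on $[0,r_0)$ and zero on $[r_0,\infty)$.

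Let $\sigma_n\ge-1$ be smooth, with period $1/n$, mean zero and mean square $\tau_n\to\infty$. Its primitive $\Sigma_n$ vanishing at $0$ satisfies $|\Sigma_n|\le2/n$. Define a generator $\phi_n$ by
$$\phi_n''=w_n=c_nw\exp(-\kappa\Sigma_n),$$
where $c_n\to1$ ensures $\int rw_n=1$. The ratios $w_n/w$ and $m_n/m$ tend uniformly to $1$, and
$$\rho_n=\rho+\kappa\sigma_n+\kappa'\Sigma_n .$$
For large $n$ we have $\rho_n>w_n/m_n$ on $[0,r_0]$, by the choice of $\kappa$. The same holds beyond $r_0$, where both sides are unchanged. So $\log m_n$ is convex, and the copula is stochastically increasing.

**iii) The bound.** Let $t_n$ be the projection of $\psi_n$ on the space $\mathcal T_1$ associated with $\phi_n$. Then $B_n\le\|t_n\|_n^2=\langle\psi_n,t_n\rangle_n$, and $\psi_n\to\psi$ uniformly. Along a subsequence, $t_nw_n/w$ converges weakly in $L^2$ to some $t$. The corresponding functions $\dot H_n$ are equicontinuous, so they converge locally uniformly to $\dot H$.

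We have
$$\partial_1\partial_2\frac{\dot H_n}{m_n}=\frac{w_nt_n}{m_n}+\frac{w_n}{m_n^2}(\partial_1+\partial_2)\dot H_n+\Big(\frac{2w_n^2}{m_n^3}-\frac{\rho_nw_n}{m_n^2}\Big)\dot H_n .$$
The right-hand side is $-\kappa\sigma_nw_n\dot H_n/m_n^2$ plus terms that are bounded in $L^2_{\rm loc}$.

Test (4) against $\Phi\,\sigma_n(R)/\tau_n$, where $\Phi$ is a test function. The operator $\partial_1-\partial_2$ commutes with multiplication by functions of $R$. Moreover $\sigma_n/\tau_n\to0$ in $L^2_{\rm loc}$, while $\sigma_n^2/\tau_n$ converges weakly, as a measure, to Lebesgue measure. In the limit,
$$\iint\frac{\kappa w}{m^2}\,\dot H\,(\partial_1-\partial_2)\Phi\,ds=0 .$$
Therefore $\dot H$ is a function of $R$ on $\{R<r_0\}$, and so is $t=\partial_1\partial_2\dot H/w$. It follows that
$$\lim\|t_n\|_n^2=\langle\psi,t\rangle=\big\langle\beta+(\psi-\beta)1\{R\ge r_0\},\,t\big\rangle .$$
Since $\|t\|\le\lim\|t_n\|_n$, the Cauchy–Schwarz inequality bounds this limit by the left-hand side of (a.10). Finally $V_n\to\|\psi\|^2$. Hence $B_n/V_n<\varepsilon$ for some large $n$. Q.E.D.
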